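# A short proof of the nonequilibrium criterion for Markovian systems with coarse-grained observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recordings of a molecular system usually resolve clusters of microstates rather than the microstates themselves. Wu and Jia showed that the law of such a recording is encoded in finitely many sufficient statistics, and that in equilibrium these statistics are real and obey a positivity condition and a detailed balance condition. Here we prove this theorem, for any number of microstates and any partition, with one tool: equal sums of exponentials have equal coefficients. Applied to a sojourn read forwards and backwards in time, it gives an identity from which reality, positivity and detailed balance follow in two lines. We also give short proofs of the comparisons with the three-state and autocorrelation criteria. When one of two clusters is a single microstate, we extend the converse of the criterion from three microstates to any number.

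*Introduction* — Ion channels, enzymes and molecular motors are commonly described by Markov chains on a finite set of microstates. A measurement seldom tells all of these apart. A patch-clamp recording, for example, shows whether a channel conducts, but not which open or closed conformation it occupies [1]. The data are then a trajectory of clusters, and this trajectory is in general not Markovian.

Two questions are basic for such data: (i) which combinations of the transition rates does a long trajectory determine? (ii) Which values of these combinations rule out equilibrium, and so certify a nonequilibrium steady state (NESS)? The main theorem of Wu and Jia [2] addresses both for a general partition. It provides a set of sufficient statistics and the conditions that equilibrium imposes on them.

Of the related studies, some count the identifiable parameters [3, 4] or construct canonical forms [5–7]; some detect nonequilibrium from dwell times [8–10] or autocorrelations [11]; some treat three-state systems in detail [12, 13]. For two clusters, the statistics of Ref. [2] are the entries of Kienker's uncoupled form [5], and Bruno, Yang and Pearson [7] showed that this form preserves detailed balance. Positivity of the dwell-time amplitudes in equilibrium is classical [8, 14]. The usual argument for results of this kind makes each diagonal block of the generator symmetric and expands in an orthonormal eigenbasis [10, 14, 15]. To reach the statistics of Ref. [2], one must then rescale that basis and carry the scale factors through every block.

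In this study, we bypass these steps. The comparison of coefficients that identifies the statistics also proves the equilibrium conditions, without symmetrization, the spectral theorem or a second basis. The whole proof of the criterion is Eqs. (8)–(11).

*Model* — Let $(X_t)_{t\ge0}$ be a stationary irreducible Markov chain on $\{1,\dots,N\}$, with generator $Q=(q_{xy})$ and steady-state distribution $\pi$, a positive row vector. The microstates are partitioned into $n\ge2$ clusters $A_1,\dots,A_n$, and only the cluster containing $X_t$ is observed. We write $Q_{A_i}$ and $Q_{A_iA_j}$ for the diagonal and off-diagonal blocks of $Q$, and put
$$
D=\mathrm{diag}(Q_{A_1},\dots,Q_{A_n}),\qquad \Pi=\mathrm{diag}(\pi),\qquad \mathbf 1=(1,\dots,1).
$$
Equilibrium means $\pi_xq_{xy}=\pi_yq_{yx}$ for all $x,y$, that is, $\Pi Q$ is symmetric.

Our standing assumptions are those of Ref. [2]: each $Q_{A_i}$ has distinct eigenvalues, and its left eigenvectors can be scaled to have sum one. We denote these eigenvalues by $-\lambda_a$, with $a\in A_i$, and call $a$ a *mode* of $A_i$. The letters $a,b$ will index modes and $x,y$ microstates. The chain leaves every cluster almost surely, so $e^{Dt}\to0$ and $\mathrm{Re}\,\lambda_a>0$.

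Let $\Phi$ be the block-diagonal matrix whose rows are the scaled eigenvectors, and let $\Psi=\Phi^{-1}$. Then
$$
\Phi\mathbf 1^T=\mathbf 1^T,\qquad (e^{Dt})_{xy}=\sum_{a\in A_i}\Psi_{xa}\,e^{-\lambda_at}\,\Phi_{ay}\quad(x,y\in A_i).\tag{1}
$$
We define
$$
\Lambda=\Phi Q\Psi=(\lambda_{ab}),\qquad \alpha=\pi\Psi=(\alpha_a),\qquad \Delta=\mathrm{diag}(\alpha),\tag{2}
$$
and call $\alpha_a$ the *weight* of mode $a$. The diagonal blocks $\Lambda_{A_i}$ are diagonal matrices with entries $-\lambda_a$.

Since $D$ is real, the complex conjugate of row $a$ of $\Phi$ is again an eigenvector of the same block with sum one. It is therefore a row of $\Phi$, say row $\bar a$. Conjugation permutes the columns of the inverse in the same way:
$$
\overline{\Phi_{ax}}=\Phi_{\bar ax},\qquad \overline{\Psi_{xa}}=\Psi_{x\bar a}.\tag{3}
$$

*Sufficient statistics* — By ergodicity, an infinitely long trajectory determines the law of the observed process. The first half of the theorem describes this law.

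*The off-diagonal blocks $\Lambda_{A_iA_j}$ determine the observed law. Conversely, if no weight vanishes, the observed law determines these blocks, up to the labeling of the modes in each cluster.*

The proviso on the weights is tacit in Ref. [2]. It cannot be dropped (Appendix B), and we shall see that it always holds in equilibrium. The argument for this half is the standard one [2, 3, 5], which we include for completeness.

Suppose that the trajectory visits $A_{i_1},\dots,A_{i_m}$ for durations $s_1,\dots,s_m$, the last visit being unfinished. By the Markov property, its probability density is
$$
\pi_{A_{i_1}}e^{Q_{A_{i_1}}s_1}Q_{A_{i_1}A_{i_2}}\cdots e^{Q_{A_{i_m}}s_m}\mathbf 1^T
=\alpha_{A_{i_1}}e^{\Lambda_{A_{i_1}}s_1}\Lambda_{A_{i_1}A_{i_2}}\cdots e^{\Lambda_{A_{i_m}}s_m}\mathbf 1^T,\tag{4}
$$
where we inserted blocks of $\Psi\Phi=I$ between neighboring factors. The off-diagonal blocks of $\Lambda$ fix its diagonal through $\Lambda\mathbf 1^T=\mathbf 0^T$. They then fix $\alpha$ through $\alpha\Lambda=\mathbf 0$ and $\alpha\mathbf 1^T=1$, because zero is a simple eigenvalue of $Q$ and hence of $\Lambda$. Thus they determine every density in Eq. (4).

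For the converse, take $m=1$ and $m=2$. The densities are
$$
\sum_{a\in A_i}\alpha_ae^{-\lambda_as_1},\qquad
\sum_{a\in A_i,\;b\in A_j}\alpha_a\lambda_{ab}\,e^{-\lambda_as_1-\lambda_bs_2}.\tag{5}
$$
Exponentials with distinct exponents are linearly independent. If no weight vanishes, the first sum therefore yields all $\lambda_a$ and $\alpha_a$, and the second yields all $\lambda_{ab}$. ∎

*Parameter inference* — Fix a transition diagram with edge set $E$. There are $|E|$ unknown rates and $S=\sum_{i\ne j}|A_i||A_j|$ sufficient statistics. The two inference rules of Ref. [2] now follow for systems satisfying the standing assumptions.

(i) If $S<|E|$, the map from rates to observed laws is not injective on any open set. Indeed, the statistics are locally continuous in the rates, and the pairing $a\mapsto\bar a$ is locally constant. The relations $\overline{\lambda_{ab}}=\lambda_{\bar a\bar b}$ confine the statistics to a real vector space of dimension $S$. By invariance of domain [16], no nonempty open subset of $\mathbb R^{|E|}$ admits a continuous injection into $\mathbb R^S$.

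(ii) If no weight vanishes, the systems with the observed law are exactly those with the observed statistics. Hence the rates can be recovered if and only if exactly one choice of rates produces these statistics.

*Nonequilibrium identification* — The second half of the theorem is the NESS criterion.

*If the system is in equilibrium, then $\alpha$ and $\Lambda$ are real, and the following hold for all modes $a,b$:*

*(i) the coarse-grained probability distribution condition,*
$$
\alpha_a\ge0;\tag{6}
$$

*(ii) the coarse-grained detailed balance condition,*
$$
\alpha_a\lambda_{ab}=\alpha_b\lambda_{ba}.\tag{7}
$$

*In fact, every inequality in Eq. (6) is strict.*

To prove this, we reverse a single sojourn. Detailed balance gives $\Pi D=D^T\Pi$, and so $\pi_x(e^{Dt})_{xy}=\pi_y(e^{Dt})_{yx}$. Fix $x\in A_i$ and sum over $y\in A_i$. By Eqs. (1) and (2),
$$
\sum_{a\in A_i}\pi_x\Psi_{xa}\,e^{-\lambda_at}=\sum_{a\in A_i}\alpha_a\Phi_{ax}\,e^{-\lambda_at}.\tag{8}
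$$
In words, a path that stays in $A_i$ during $[0,t]$ is as likely to begin at $x$ as to end at $x$. Comparing coefficients gives an identity with the form of Bayes' rule,
$$
\boxed{\;\pi_x\Psi_{xa}=\alpha_a\Phi_{ax}\;}\tag{9}
$$
Both sides vanish when $x$ and $a$ belong to different clusters, so $\Psi^T\Pi=\Delta\Phi$.

Now multiply Eq. (9) by $\overline{\Psi_{xa}}=\Psi_{x\bar a}$ and sum over $x$. Since $\Phi\Psi=I$ and no column of $\Psi$ is zero,
$$
0<\sum_x\pi_x|\Psi_{xa}|^2=\alpha_a\,\delta_{a\bar a}.\tag{10}
$$
This forces both $\bar a=a$ and $\alpha_a>0$. The first says that $\Phi$ is real, and hence so are $\alpha$ and $\Lambda$. The second is the strict form of Eq. (6). Finally,
$$
\Delta\Lambda=\Delta\Phi Q\Psi=\Psi^T(\Pi Q)\Psi\tag{11}
$$
is symmetric because $\Pi Q$ is. This is Eq. (7), and the theorem is proved. ∎

Equation (9) is a form of the classical relation between left and right eigenvectors of a reversible chain [14]. The gain from deriving it through Eq. (8) is that the proportionality constant appears directly as the observable weight $\alpha_a$, and nothing need be known beforehand about the spectrum being real.

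The proof also locates the fluxes. For a mode of $A_i$, Eqs. (8)–(10) use detailed balance only on edges inside $A_i$. A nonreal $\lambda_a$, or a weight that is not positive, therefore reveals a net flux inside that cluster. If no cluster has an internal net flux, then Eq. (11) still holds, and Eq. (7) is equivalent to equilibrium.

We next recover the comparisons that accompany the theorem in Ref. [2]. Say that a system *passes the test* if $\alpha$ and $\Lambda$ are real and Eqs. (6) and (7) hold. A system that fails is in an NESS.

Consider first the partition $A_1=\{1\}$, $A_2=\{2,\dots,N\}$. The off-diagonal entries of $\Lambda$ vanish outside its first row and column, so we call this the *star partition*. Here $\alpha_1=\pi_1>0$, and the relations $\Lambda\mathbf 1^T=\mathbf 0^T$ and $\alpha\Lambda=\mathbf 0$ give
$$
\lambda_{a1}=\lambda_a,\qquad \alpha_1\lambda_{1a}=\alpha_a\lambda_a\qquad(a\ge2).\tag{12}
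$$
Thus Eq. (7) is automatic, and the test is passed exactly when $\lambda_a$ is real and $\lambda_{1a}\ge0$ for all $a\ge2$. These numbers are collected in the rational function
$$
F(z)=Q_{A_1A_2}(zI-Q_{A_2})^{-1}\mathbf 1^T=\sum_{a\ge2}\frac{\lambda_{1a}}{z+\lambda_a}.\tag{13}
$$

For $N=3$, inverting the $2\times2$ matrix gives $F(z)=(Lz+M)/(z^2+\Sigma z+T)$, where
$$
\begin{aligned}
L&=q_{12}+q_{13},& M&=q_{12}(q_{23}+q_{31}+q_{32})+q_{13}(q_{21}+q_{23}+q_{32}),\\
\Sigma&=q_{21}+q_{23}+q_{31}+q_{32},& T&=q_{21}q_{31}+q_{21}q_{32}+q_{23}q_{31}.
\end{aligned}
$$
Hence $\Sigma=\lambda_2+\lambda_3$, $T=\lambda_2\lambda_3$ and $Lz+M=\lambda_{12}(z+\lambda_3)+\lambda_{13}(z+\lambda_2)$. Evaluating the last identity at $z=-\lambda_2$ and $z=-\lambda_3$ and multiplying, we obtain
$$
M^2-L\Sigma M+TL^2=-\lambda_{12}\lambda_{13}(\lambda_2-\lambda_3)^2.\tag{14}
$$
Note that $\lambda_{12}+\lambda_{13}=L>0$. If $\lambda_2,\lambda_3$ are real, the test fails exactly when $\lambda_{12}\lambda_{13}<0$. If they are not real, the test fails and the right side equals $|\lambda_{12}|^2|\lambda_2-\lambda_3|^2>0$. So the test fails if and only if $TL^2>L\Sigma M-M^2$, which is the criterion of Amann, Schmiedl and Seifert [12].

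We now return to a general partition. Let $\phi$ be a real observable that is constant on each cluster, and let $B_\phi(t)=\mathrm{Cov}(\phi(X_0),\phi(X_t))$. The autocorrelation criterion [11] reports an NESS unless
$$
B_\phi(t)=\sum_{m=1}^{N-1}c_me^{-\ell_mt},\qquad \ell_m>0,\quad c_m\ge0,\tag{15}
$$
where the $-\ell_m$ are the nonzero eigenvalues of $Q$.

*A system that passes the test with positive weights satisfies Eq. (15). For the star partition and nonconstant $\phi$, Eq. (15) conversely implies that the test is passed.*

Vanishing weights are treated in Appendix B. For the first claim, let $\Gamma$ be the diagonal matrix with entries $\phi(x)-\mathbb E\phi(X_0)$. It is scalar on each block, so it commutes with $\Phi$. With $H=\Delta^{1/2}\Lambda\Delta^{-1/2}$ and $u=\mathbf 1\Gamma\Delta^{1/2}$, we have
$$
B_\phi(t)=\pi\Gamma e^{Qt}\Gamma\mathbf 1^T=\alpha\Gamma e^{\Lambda t}\Gamma\mathbf 1^T=ue^{Ht}u^T.\tag{16}
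$$
By Eq. (7), $H$ is real symmetric. It is similar to the irreducible generator $Q$, so one eigenvalue is zero and the others are negative. In an orthonormal eigenbasis of $H$, the coefficient of each exponential is the square of a coordinate of $u$. The constant term vanishes because $B_\phi(t)\to0$. This proves Eq. (15).

For the second claim, an affine change lets us take $\phi$ to be the indicator of state 1. Then $B_\phi(t)=\pi_1[(e^{\Lambda t})_{11}-\pi_1]$. The first row $r$ of $(zI-\Lambda)^{-1}$ has sum $1/z$ and satisfies $r_a(z+\lambda_a)=r_1\lambda_{1a}$ for $a\ge2$. Hence $zr_1(1+F(z))=1$, and the Laplace transform of Eq. (15) gives the identity of rational functions
$$
\frac1{1+F(z)}=\pi_1+\frac1{\pi_1}\sum_m\frac{c_mz}{z+\ell_m}.\tag{17}
$$

We finish with a half-plane argument familiar from circuit theory [17]. Some $c_m$ is positive because $B_\phi(0)>0$, and $\mathrm{Im}[z/(z+\ell_m)]=\ell_m\,\mathrm{Im}\,z/|z+\ell_m|^2$. So the imaginary part of Eq. (17) has the same sign as $\mathrm{Im}\,z$. The real rational function $F$ therefore has only real poles, and $\mathrm{Im}\,F<0$ in the upper half-plane.

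If $\lambda_{1a}\neq0$, then $-\lambda_a$ is a pole of $F$, so $\lambda_a$ and the residue $\lambda_{1a}$ are real. Taking $z=-\lambda_a+\mathrm i\varepsilon$ with $\varepsilon\downarrow0$ shows that $\lambda_{1a}>0$. If $\lambda_{1a}=0$, then column $a$ of $\Lambda$ contains only its diagonal entry, so $-\lambda_a$ is an eigenvalue of $Q$ and is real by hypothesis. Hence the test is passed. ∎

For other partitions the test can be strictly stronger. Take three singleton clusters, with $q_{12}=6$, $q_{23}=1$, $q_{31}=2$ and no other transitions. Then $\Lambda=Q$ violates Eq. (7). However, $Q$ has eigenvalues $0,-4,-5$, and $\phi(x)=x$ satisfies $Q\phi=11-5\phi$. Thus $B_\phi(t)=B_\phi(0)e^{-5t}$, and Eq. (15) holds.

Finally, Wu and Jia showed that their criterion is sharp for $N=3$ and $n=2$: a system that passes the test shares its statistics with an equilibrium system. In Appendix A we prove this for the star partition with any $N$.

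*Conclusions and discussion* — One question left open here is whether the criterion is sharp for other partitions. The obstacle is that $\Lambda$ may then have negative off-diagonal entries, so it need not be a generator. We have also not revisited the model-specific identifiability calculations or the numerical estimation in Ref. [2], on which the theorem does not depend.

Both halves of the theorem come from comparing coefficients of exponentials. Trajectories with at most one jump identify the statistics. One sojourn, read in both directions, gives Eq. (9), and the equilibrium conditions follow from it by two multiplications.

## End matter

*Appendix A: Sharpness of the NESS criterion* — Consider the star partition with any $N$.

*If a system passes the test, then some equilibrium system has the same sufficient statistics. If all weights are positive, this system can be chosen with every transition rate positive.*

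For the first claim, the required generator is $\Lambda$ itself, the uncoupled form of Ref. [5]. By Eq. (12), its off-diagonal entries are nonnegative. Its rows sum to zero, and Eq. (7) is detailed balance with respect to its unique steady state $\alpha$. Its diagonal blocks are already diagonal, so its sufficient statistics are its own off-diagonal blocks. A mode of weight zero becomes a transient state. This is unavoidable, since an irreducible equilibrium system has positive weights by Eq. (10).

For the second claim, we borrow from Ref. [2] the idea of a small rotation, but need it only to first order. Let $K$ be the antisymmetric matrix with zero first row and column and $K_{ab}=\lambda_a-\lambda_b$ for $a,b\ge2$. Then $U=e^{\varepsilon K}$ is orthogonal and block diagonal. With $H$ as in Eq. (16), put
$$
H'=UHU^T,\qquad w=U\Delta^{1/2}\mathbf 1^T,\qquad W=\mathrm{diag}(w).
$$
For distinct $a,b\ge2$,
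$$
H'_{ab}=\varepsilon(KH-HK)_{ab}+O(\varepsilon^2)=\varepsilon(\lambda_a-\lambda_b)^2+O(\varepsilon^2).\tag{18}
$$
The other off-diagonal entries of $H'$, and all entries of $w$, are positive at $\varepsilon=0$. So for small $\varepsilon>0$, every off-diagonal entry of $Q'=W^{-1}H'W$ is positive.

Since $H'w=\mathbf 0^T$, the matrix $Q'$ is a generator. It is in equilibrium because $W^2Q'=WH'W$ is symmetric. Lastly, the block-diagonal matrix $\Phi'=\Delta^{-1/2}U^TW$ satisfies $\Phi'\mathbf 1^T=\mathbf 1^T$ and $\Phi'Q'\Phi'^{-1}=\Lambda$. Hence $Q'$ has the required statistics. ∎

*Appendix B: Modes of zero weight* — Suppose that the test is passed and some weights vanish. The system is then in an NESS by the strict form of Eq. (6), but we can still describe its autocorrelations.

If $\alpha_a>0=\alpha_b$, then Eq. (7) gives $\lambda_{ab}=0$. Thus $\Lambda$ is block triangular, and deleting the modes of zero weight does not change $\alpha\Gamma e^{\Lambda t}\Gamma\mathbf 1^T$. The eigenvalues of the remaining block are eigenvalues of $Q$, and the argument following Eq. (16) applies to that block. Hence $B_\phi$ is still a nonnegative combination of decaying real exponentials.

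For the star partition, the deleted block is real and diagonal, so the whole spectrum of $Q$ is real. There, passing the test is equivalent to Eq. (15) with no condition on the weights.

In general, however, the two provisos in the main text are needed. Take $A_1=\{1,2\}$, $A_2=\{3,4\}$ and
$$
Q=\begin{pmatrix}-2&1&1&0\\0&-3&1&2\\0&1&-2&1\\2&1&0&-3\end{pmatrix}.
$$
Then $\pi$ is uniform, and
$$
\Phi_{A_1}=\Phi_{A_2}=\begin{pmatrix}\tfrac12&\tfrac12\\0&1\end{pmatrix},\qquad
\Lambda=\begin{pmatrix}-2&0&2&0\\0&-3&2&1\\2&0&-2&0\\4&-1&0&-3\end{pmatrix},\qquad
\alpha=(\tfrac12,0,\tfrac12,0).
$$
This system passes the test, yet modes 2 and 4 give $Q$ the eigenvalues $-3\pm\mathrm i$. So the weak form of Eq. (6) does not force those eigenvalues that are absent from $B_\phi$ to be real.

Moreover, by Eq. (4) the observed process is a two-state Markov chain with both rates equal to 2. Exchanging $Q_{A_1A_2}$ and $Q_{A_2A_1}$ preserves this law and every $\lambda_a$, but changes $\lambda_{24}$ from $1$ to $-1$. Hence the law need not determine the statistics when a weight vanishes.
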